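# A Short Analysis of Active Imitation Learning via Trajectory Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

In active imitation learning, a learner tries to match an expert while asking for the expert's action at only a few states. Judah, Fern, and Dietterich (2012) showed that their algorithm RAIL reduces this problem to $T$ calls to an i.i.d. active learner, with regret at most $\epsilon T^3$ over horizon $T$. Their proof compares trajectory probabilities in the given MDP and in an auxiliary MDP built for each iteration. In this paper, we instead run all of the policies on one random tree. Our first contribution is a proof of the full theorem that needs only union bounds and one observation about paths in a tree. It also improves the bound to $\epsilon T^2(T-1)/2$. Our second contribution is an example showing that this bound is tight for RAIL, including its constant.

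## 1 Introduction

An i.i.d. active learner needs a supply of unlabeled examples. In imitation learning the natural supply would be the states that the expert visits, but these cannot be generated without querying the expert. *Reduction-based Active Imitation Learning (RAIL)* (Judah et al., 2012) avoids this cost by training each policy on the states visited by the policy before it. The main theorem about RAIL says that after $T$ iterations, from any starting policy, the last policy is nearly as good as the expert.

The difficulty in proving this is that each iteration is accurate on a different distribution, and none of these need be the expert's. The original proof tracks the probability that the $t$-th policy agrees with an expert trajectory for $t$ steps. One lemma carries this probability from one iteration to the next. It builds an MDP in which every action behaves like the action of the previous policy, and transfers sums over sets of trajectories between that MDP and the real one. Another lemma, proved by a second decomposition of such sums, turns the final probability into a regret bound.

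In this paper, we show that none of these calculations is needed once all transitions are drawn in advance. Each policy is then a path in a tree, and a policy that makes no mistake on its predecessor's path follows the expert further than its predecessor did. Our first contribution is to prove the theorem directly from this observation, under the same assumptions and with a smaller constant. Our second contribution, which is separate from the proof, is to show that nothing has been lost: there is a PAC learner for which the regret of RAIL comes arbitrarily close to our bound.

## 2 Related Work

The closest work is that of Judah et al. (2012), which has an extended journal version (Judah et al., 2014). The algorithm, the $\epsilon T^3$ bound, its agnostic extension, and the idea that each iteration secures one more time step are all theirs. Our comparisons refer to the 2012 proof, which is the simplest earlier proof we know of. What we add is that the gain of one step is a deterministic fact when the policies share their randomness. This removes the auxiliary MDP, the recursion on probabilities, and both lemmas.

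The tree that we use is the *trajectory tree* of Kearns et al. (1999), who introduced it to evaluate many policies on the same simulated experience. Ng and Jordan (2000) fix the simulator's random numbers for the same purpose. Fixing the randomness is also an established device in imitation learning (e.g., Sekhari et al., 2023). In our case the tree appears only in the analysis, so its exponential size costs nothing.

The observation about paths is the standard reason that a parallel fixed-point iteration recovers a length-$T$ recursion within $T$ rounds. See Song et al. (2020, Proposition 1) for Jacobi iteration and Farias et al. (2024, Proposition 2.1) for policy simulation. Recently, Čertík (2026) used a related argument, in which a frontier advances by one position per successful stage, for a different algorithm and feedback model. We do not invoke any of these results.

Other reductions include forward training (Ross and Bagnell, 2010), which learns a separate policy for each time step, and DAgger (Ross et al., 2011), which relies on a no-regret online learner. Their guarantees do not apply to the last iterate of RAIL. Our example borrows the device of an unrecoverable mistake from the quadratic lower bounds of Ross and Bagnell (2010) and Rajaraman et al. (2020).

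## 3 Problem Setup and Background

We work in the setting of Judah et al. (2012). A Markov decision process (MDP) has a state space $S$, a finite action set $A$, transition distributions $P(\cdot \mid s,a)$, rewards $R(s)\in[0,1]$, and an initial distribution $I$. A stationary policy is a map $\pi:S\to A$, and the expert is such a map $\pi^*$. The state space may be any measurable space, with all maps understood to be measurable.

A trajectory of $\pi$ starts at $s_1\sim I$ and continues by $s_{t+1}\sim P(\cdot\mid s_t,\pi(s_t))$. Let $d^t_\pi$ be the distribution of $s_t$. For horizon $T$, define

$$d_\pi=\frac1T\sum_{t=1}^T d_\pi^t,\qquad V(\pi)=\mathbb E\Big[\sum_{t=1}^T R(s_t)\Big].$$

The *regret* of $\pi$ is $V(\pi^*)-V(\pi)$. Its *error* on a state distribution $D$ is $e(\pi,D)=\Pr_{s\sim D}[\pi(s)\ne\pi^*(s)]$.

A *PAC i.i.d. active learner* $L_a(\epsilon,\delta,D)$ for a policy class $H$ draws unlabeled states from $D$ and asks the expert to label some of them. For every $D$ and every $\pi^*\in H$, with probability at least $1-\delta$ it returns a $\pi\in H$ with $e(\pi,D)\le\epsilon$. We write $N_a(\epsilon,\delta)$ for its label complexity. We assume $\pi^*\in H$ except in Section 4.2.

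## 4 Analysis of the Reduction

We first prove the main theorem and then read the agnostic case off the same proof.

### 4.1 Stationary Policies

RAIL consists of the following steps and returns $\hat\pi^T$.

- **(Initialize)** Choose any policy $\hat\pi^0$.
- **(Iterate** $k=1,\dots,T$**)** Set $\hat\pi^k=L_a(\epsilon,\frac{\delta}{T},d_{\hat\pi^{k-1}})$.

The result below is Theorem 1 of Judah et al. (2012), with the middle expression added.

**Theorem 1.** *For every PAC i.i.d. active learner $L_a$ and every initial policy, with probability at least $1-\delta$ the stationary policy returned by RAIL satisfies*

$$V(\pi^*)-V(\hat\pi^T)\;\le\;\tfrac12\,\epsilon T^2(T-1)\;\le\;\epsilon T^3 .$$

In particular, $T\cdot N_a(\frac{\epsilon}{T^3},\frac{\delta}{T})$ queries suffice for regret $\epsilon$, as in the original analysis.

The proof uses a random *trajectory tree* with $T$ levels. The root holds a state drawn from $I$. Level by level, each node holding a state $s$ receives one child for each action $a$, holding a fresh draw from $P(\cdot\mid s,a)$. The *path* of a policy $\pi$ starts at the root and always moves to the child for action $\pi(s)$. Given the earlier levels, that child holds a draw from $P(\cdot\mid s,\pi(s))$. Hence the states on the path are distributed as a trajectory of $\pi$.

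*Proof of Theorem 1.* Given the earlier calls, each call to $L_a$ fails with probability at most $\delta/T$. So with probability at least $1-\delta$ we have $e(\hat\pi^k,d_{\hat\pi^{k-1}})\le\epsilon$ for all $k$. Fix any such policies and draw one trajectory tree.

Call iteration $k$ *clean* if $\hat\pi^k$ agrees with $\pi^*$ at all $T$ nodes on the path of $\hat\pi^{k-1}$. By the union bound,

$$\Pr[k\text{ is not clean}]\;\le\;\sum_{t=1}^T e(\hat\pi^k,d^t_{\hat\pi^{k-1}})\;=\;T\,e(\hat\pi^k,d_{\hat\pi^{k-1}})\;\le\;T\epsilon. \tag{1}$$

Suppose that $k$ is clean and that $\hat\pi^{k-1}$ visits the first $j<T$ nodes of the expert's path. Then $\hat\pi^k$ takes the expert's action at those $j$ nodes, so it visits the first $j+1$.

Every policy visits the root. Therefore, if the last $t-1$ iterations are clean, $\hat\pi^T$ visits the first $t$ nodes of the expert's path and earns the expert's reward at time $t$. By (1), this condition fails with probability at most $(t-1)T\epsilon$, and in that case the reward lost at time $t$ is at most $1$. Summing over $t$ gives

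$$V(\pi^*)-V(\hat\pi^T)\;\le\;\sum_{t=1}^T (t-1)\,T\epsilon\;=\;\tfrac12\,\epsilon T^2(T-1). \qquad\square$$

The bound $\epsilon T^3$ does not depend on the convention for collecting rewards. If the reward at time $t$ is a $[0,1]$-valued function of $(s_t,a_t,s_{t+1})$, add one level to the tree and let "clean" still refer to the first $T$ nodes. Using the last $t$ iterations for time $t$ then gives $\frac12\epsilon T^2(T+1)\le\epsilon T^3$.

### 4.2 Agnostic Case

The proof used the learner only through the errors $\epsilon_k=e(\hat\pi^k,d_{\hat\pi^{k-1}})$. Iteration $k$ is among the last $t-1$ iterations for exactly $k-1$ values of $t\le T$. Keeping $T\epsilon_k$ in (1) therefore gives, for any sequence of policies,

$$V(\pi^*)-V(\hat\pi^T)\;\le\;T\sum_{k=1}^T (k-1)\,\epsilon_k. \tag{2}$$

Now drop the assumption $\pi^*\in H$, and let $L_a$ be an agnostic PAC learner. That is, with the stated confidence it returns a member of $H$ whose error is within $\epsilon$ of the infimum over $H$. Put $\epsilon^*=\sup_{\pi\in H}\inf_{h\in H}e(h,d_\pi)$. For $k\ge2$ we have $\hat\pi^{k-1}\in H$, so with probability at least $1-\delta$ all of these iterations have $\epsilon_k\le\epsilon^*+\epsilon$. By (2) the regret is at most $\frac12(\epsilon^*+\epsilon)T^2(T-1)$. This implies the agnostic bound $(\epsilon^*+\epsilon)T^3$ of Judah et al. (2012).

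## 5 A Worst-Case Instantiation of RAIL

Passive imitation learning has regret at most $\epsilon T^2$ (Ross and Bagnell, 2010), so one might suspect that the additional factor of $T$ in Theorem 1 comes from the union bounds. We now show that it comes from the algorithm.

**Proposition 1.** *Let $T\ge2$, $0<\epsilon\le 1/T^2$, $0<\delta<1$, and $0<\eta<1/4$. There are a finite MDP with two actions, a finite class $H$ containing $\pi^*$, and a PAC i.i.d. active learner for $H$ such that, with probability at least $1-\delta$, RAIL started from $\hat\pi^0=\pi^*$ has regret $(1-2\eta)\cdot\frac12\epsilon T^2(T-1)$.*

The idea is that a policy is never tested beyond the point where its predecessor failed. Each iteration can thus move all of the old mistakes one step later for free, and spend its error allowance on a new one.

*Proof.* **The MDP.** Let $\gamma=(1-2\eta)\epsilon$. The states are the pairs $(i,j)$ with $1\le i,j\le T$, which have reward $1$, and an absorbing state $\bot$, which has reward $0$. We call $(i,1),\dots,(i,T)$ *chain* $i$. Action *go* moves from $(i,j)$ to $(i,j+1)$, or to $\bot$ if $j=T$. Action *stop* moves to $\bot$. Each state $(i,1)$ has initial probability $T\gamma$, and $\bot$ has the remaining probability $1-T^2\gamma\ge0$.

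**The class.** Let $H=\{h_0,\dots,h_T\}$, where $h_m$ chooses *stop* exactly at the states $(i,m-i+1)$ with $1\le i\le m$. The expert is $h_0$, which always chooses *go*.

Let $0\le k<m\le T$, and consider the state $(i,m-i+1)$ at which $h_m$ errs in chain $i$. If $i\le k$, then $h_k$ stops earlier in that chain, so the state has probability $0$ under $d_{h_k}$. If $k<i\le m$, then $h_k$ runs through the whole chain, so the state has probability $T\gamma/T=\gamma$. Hence

$$e(h_m,d_{h_k})=(m-k)\,\gamma. \tag{3}$$

**The learner.** On input $(\epsilon',\delta',D)$, the learner draws and labels $n=\big\lceil \ln(2(T+1)/\delta')/(2\eta^2\epsilon'^2)\big\rceil$ states. Among the $h_m$ with empirical error at most $(1-\eta)\epsilon'$, it returns the one of largest index. Such an $h_m$ exists for every target in $H$, because the target has empirical error $0$.

By Hoeffding's (1963) inequality, the mean of $n$ i.i.d. $\{0,1\}$-valued variables differs from its expectation by more than $x$ with probability at most $2\exp(-2nx^2)$. So with probability at least $1-\delta'$, all $T+1$ empirical errors are within $\eta\epsilon'$ of the true errors. The output then has error at most $\epsilon'$, which shows that this is a PAC learner for $H$.

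**The run.** With probability at least $1-\delta$, the estimates in all $T$ calls made by RAIL are accurate to within $\eta\epsilon$. Assume this, and suppose that $\hat\pi^k=h_k$ for some $k<T$, as holds for $k=0$. By (3), in the next call $h_{k+1}$ has empirical error at most $\gamma+\eta\epsilon=(1-\eta)\epsilon$. Every $h_m$ with $m\ge k+2$ has empirical error at least

$$2\gamma-\eta\epsilon=(2-5\eta)\epsilon>(1-\eta)\epsilon.$$

Thus $\hat\pi^{k+1}=h_{k+1}$, and by induction RAIL returns $h_T$. In chain $i$ this policy earns $T-i+1$, while the expert earns $T$. Its regret is therefore

$$\sum_{i=1}^T T\gamma\,(i-1)=\tfrac12\,\gamma T^2(T-1). \qquad\square$$

This learner is deliberately unhelpful. The proposition shows that the PAC guarantee alone cannot yield a better bound for RAIL. It does not rule out better bounds for particular learners, or for variants that keep data across iterations.

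## 6 Summary

We revisited the reduction from active imitation learning to i.i.d. active learning for stationary policies. First, we proved the regret bound for RAIL on a single trajectory tree, where each iteration is clean except with probability $T\epsilon$ and each clean iteration extends the agreement with the expert by one step. Second, we showed that the resulting bound of $\frac12\epsilon T^2(T-1)$ is the exact worst case over PAC learners for $\epsilon\le1/T^2$.
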